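# Entrywise estimation for the drift of high-dimensional Ornstein–Uhlenbeck processes with i.i.d. paths: the role of the initial values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of one entry of the $d\times d$ drift of an Ornstein–Uhlenbeck process from $N$ i.i.d. paths, without sparsity or stability. Let $\ell_N=\log N/\log\log N$. The minimax rate is $N^{-1/2}$ for $d\le cN/\log N$. For every $d\ge N^{1+\delta}$, it is $\ell_N/\sqrt N$ with standard normal initial values and $\ell_N^2/\sqrt N$ with zero initial values. If only half of the coordinates are randomized, no estimator is uniformly consistent for $d\ge N^2$. We also find the rates for sparse drifts and the exact minimax constant for the antisymmetric part.

## 1. Introduction

Longitudinal studies often record many variables on a moderate number of individuals. A basic model for such data consists of $N$ independent paths of a $d$-dimensional Ornstein–Uhlenbeck (OU) process with drift matrix $A$. Nakakita (2025) shows that Lasso and Slope estimate $A$ at the optimal Frobenius rate $\sqrt{s\log(d^2/s)/N}$ when $d\ll N$, where $s$ counts the non-zero entries. He also obtains a bound for larger $d$ when the initial law has small effective rank. These bounds are informative only if $s\ll N$, so they exclude even a full diagonal when $d\ge N$.

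The quantity of interest is often a single interaction. We therefore ask: *how well can one entry be estimated when the whole matrix cannot, and does it matter how the paths are started?*

Our main contribution is the following table of minimax rates for $A^{(1,2)}$. The drift has bounded operator norm, $k$ bounds the number of non-zero entries in each row and column, and $\ell_N=\log N/\log\log N$.

| Known initial law | No sparsity, $d\le cN/\log N$ | No sparsity, $d\ge N^{1+\delta}$ | $N^{1/2+\delta}\le k\le d^{1/2-\delta}$ |
|---|---|---|---|
| Standard normal | $N^{-1/2}$ | $\ell_N/\sqrt N$ | $\ell_N/\sqrt N$ |
| Zero | $N^{-1/2}$ | $\ell_N^2/\sqrt N$ | $\ell_N^2/\sqrt N$ |
| First half zero, second half standard normal | $N^{-1/2}$ | $1\wedge(\sqrt d/N)$, up to a factor $\ell_N^2$ | $1\wedge(k\log d/N)$ |

In the first two rows, arbitrarily large dimension costs only a logarithmic factor, and this factor cannot be removed. The third row shows that the difficulty is not monotone in the initial covariance. Randomizing half of the coordinates is polynomially worse than randomizing all of them or none.

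For the difference $A^{(1,2)}-A^{(2,1)}$, the initial law may be unknown. We show that its minimax root mean squared error is $(1+o(1))\ell_N/\sqrt{2N}$ for all $d\ge N^2$.

The main technical contribution lies in the lower bounds. We embed a small, partially observed system in a large, fully observed one so that the extra observations carry almost no information. We then construct small systems whose drifts are hard to distinguish.

### 1.1. Literature reviews

Sparse drift estimation from one ergodic path is treated by Gaïffas and Matulewicz (2019), Ciołek et al. (2020) and Dexheimer and Strauch (2024). Tu et al. (2024) estimate a dense, possibly unstable, discrete-time system from $N\gtrsim d$ trajectories. The minimax results in these works concern global losses.

The closest entrywise results are in discrete time. Deshpande et al. (2023) debias the Lasso for stable autoregressions with sparsity $o(\sqrt n/\log d)$, where $n$ is the sample size. Vu et al. (2025) recover dense *symmetric* transition matrices entrywise from $O(\log d)$ observations by a moment method. Our dimension-free bounds need neither sparsity nor symmetry.

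In sparse regression with unknown design covariance, the optimal accuracy for one coefficient is $N^{-1/2}+k\log d/N$ (Cai and Guo, 2017). With known, well-conditioned design covariance it is $N^{-1/2}$, even for dense coefficients of bounded norm (Bradic et al., 2022). Our table shows that the latter conclusion fails for OU paths with known initial law.

Several tools are borrowed. The factor $\log N/\log\log N$ is familiar from the estimation of entire functions (Ibragimov, 2001). Polynomial extrapolation to time zero is used in Hamiltonian learning (Stilck França et al., 2024), and the asymmetry of short-lag correlations is a classical measure of irreversibility (Tomita and Tomita, 1974). For small $d$ we use averaged stochastic gradients (Polyak and Juditsky, 1992); see Agrawalla et al. (2023) for linear functionals in regression. The lower bounds use the second-moment method (Ingster and Suslina, 2003) and a covariance identity from stochastic realization theory (Anderson, 1969).

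### 1.2. Notation

Superscripts in parentheses denote entries, and $e_j$ is a standard basis vector. We write $|\cdot|$, $|\cdot|_1$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the Euclidean, $\ell^1$, operator and Frobenius norms. The norm of $L^2[0,1]$ is $\|\cdot\|_{L^2}$, and $\|X\|_{(r)}=(\mathbb E|X|^r)^{1/r}$. Positive constants $c,C$ may change between lines. They depend only on $L$, $K$ and $\delta$, as do the constants implicit in $\asymp$. Throughout, $d\ge2$ and $N\ge16$.

### 1.3. Paper organization

Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 lists the cases left open. The proofs are in the appendices.

## 2. Problem setup

We observe $N$ independent copies $x_1,\dots,x_N$ of
$$dx(t)=Ax(t)\,dt+dw(t),\qquad x(0)=\xi\sim\mu,\qquad t\in[0,1],$$
where $w$ is a standard Wiener process in $\mathbb R^d$ independent of $\xi$. Any fixed horizon reduces to this one by scaling. Let $a_j^\top$ be the $j$-th row of $A$, and put
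$$\Sigma=\mathbb E\,\xi\xi^\top,\qquad \Gamma(t)=\mathbb E\,x(t)x(t)^\top,\qquad C_\infty=\int_0^1\Gamma(t)\,dt.$$

With $P_n$ the Legendre polynomials and $m\ge1$ an integer, define
$$p(t)=\sum_{n=0}^{m-1}(2n+1)P_n(1-2t),\qquad h(t,u)=4\,p(2(t-u))\,p(2u)\,\mathbf 1\{u,\,t-u\in[0,\tfrac12]\}.$$
From one path we compute three $d\times d$ matrices of Itô integrals:
$$U=\Big(\int_0^1p\,dx\Big)\xi^\top,\qquad V=\int_0^1dx(t)\Big(\int_0^tp(t-u)\,dx(u)\Big)^{\!\top},$$
$$W=\int_0^1dx(t)\Big(\int_0^th(t,u)\,dx(u)\Big)^{\!\top}.$$
Bars denote averages over the paths. Each entry uses at most two coordinates of the data.

In the estimators we take $m=m_N$, the least integer $m\ge3$ with $(m/\log m)^m\ge\sqrt N$. Thus $m_N\sim\ell_N/2$, and these statistics require no tuning.

## 3. Theoretical results

### 3.1. Assumptions

Fix $L>0$ and $K\ge2$.

**Assumption 1.** We have $\|A\|_{\rm op}\le L$. The law $\mu$ belongs to the class $\mathcal M$ of laws satisfying $\mathbb E\exp((v^\top\xi)^2/K^2)\le2$ for all unit vectors $v$.

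Let $\mathcal A_k$ consist of the matrices of operator norm at most $L$ with at most $k$ non-zero entries in each row and column. Taking $k=d$ imposes no sparsity. Define
$$R(\mu)=\inf_{\hat\theta}\sup_{A\in\mathcal A_k}\big(\mathbb E_{A,\mu}(\hat\theta-A^{(1,2)})^2\big)^{1/2}.$$
In $R(\mathcal M)$ the supremum also runs over $\mu\in\mathcal M$. The risks $R^-(\mu)$ and $R^-(\mathcal M)$ are defined in the same way for the target $A^{(1,2)}-A^{(2,1)}$.

We compare three members of $\mathcal M$:
$$\mu_I=\mathcal N(0,I),\qquad \mu_0=\mathcal N(0,0),\qquad \mu_\Pi=\mathcal N(0,\Pi),$$
where $\Pi$ projects onto the last $\lfloor d/2\rfloor$ coordinates.

### 3.2. Upper bounds for errors

The first bound does not involve the dimension.

**Proposition 3.1.** Under Assumption 1, for all $j,j'$ and $1\le z\le N$, each of the following holds with probability at least $1-2e^{-z}$:
$$\begin{aligned}
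|(\bar U-A\Sigma)^{(j,j')}|&\le C\ell_N\sqrt{z/N},\\
|(\bar V-A-AC_\infty A^\top)^{(j,j')}|&\le C\ell_N\sqrt{z/N},\\
|(\bar W-A-A\Sigma A^\top)^{(j,j')}|&\le C\ell_N^2\sqrt{z/N}.
\end{aligned}$$
The same bounds with $z=1$ hold in root mean square. Moreover, $E_N=(\bar V-\bar V^\top-A+A^\top)^{(1,2)}$ satisfies
$$\|E_N\|_{(2)}\le\frac{\sqrt2\,m_N+C}{\sqrt N},\qquad \frac{\sqrt N E_N}{\sqrt2\,m_N}\Rightarrow\mathcal N(0,1),$$
where the convergence is uniform in $d$, $A$ and $\mu$.

Thus $\bar U$ estimates $A$ under $\mu_I$, and $\bar W$ does so under $\mu_0$. If $\log d\le cN$, a union bound controls all entries at the additional cost $\sqrt{\log d}$.

For other initial laws, the obstacle is the term $A\Sigma A^\top$. The next result deals with it in three situations.

**Proposition 3.2.** The following bounds hold.

1. If $d\le N$, then $R(\mathcal M)\le C(N^{-1/2}+e^{-cN/d})$.
2. $R(\mu_\Pi)\le C\ell_N^2(N^{-1/2}+\sqrt d/N)$.
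3. $R(\mathcal M)\le C(\ell_N^2/\sqrt N+k\log(dN)/N)$.

The estimator in part 3 corrects the Lasso by applying $W$ to its residuals. It requires no estimate of $C_\infty^{-1}$ and no condition on the effective rank of $\Sigma$.

*Remark.* If two paths with independent noises share an initial value, their difference divided by $\sqrt2$ is an OU path started at zero. Running each initial value twice therefore gives the rate $\ell_N^2/\sqrt N$ for any initial law and any dimension.

### 3.3. Lower bounds for errors

Put
$$k'=k\wedge\sqrt d,\qquad \rho=N\wedge\{k'\log(1+d/k'^2)\}.$$

**Proposition 3.3.** We have $R(\mu)\ge c/\sqrt N$ for every $\mu\in\mathcal M$. There is also a constant $C_0$ such that the following hold.

1. If an integer $m\ge1$ satisfies $8m\le k'$ and $(C_0m)^{2m}\le\rho/\sqrt N$, then
$$R(\mu_I)\ge cm/\sqrt N,\qquad R(\mu_0)\ge cm^2/\sqrt N.$$
2. If $k'\ge4$, then $R(\mu_\Pi)\ge c\rho/N$.
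3. Uniformly over $k=d\ge N^2$, we have $R^-(\mu_0)\ge(1-o(1))\ell_N/\sqrt{2N}$.

Combining the bounds gives the main result.

**Theorem 3.4.** Fix $\delta\in(0,1/2)$ and let $N$ be sufficiently large.

1. If $d\le cN/\log N$, then $R(\mu)\asymp R(\mathcal M)\asymp N^{-1/2}$ for all $\mu\in\mathcal M$. If $k=d$ and both $N$ and $d/N$ tend to infinity, then $\sqrt N R(\mu)\to\infty$ for $\mu=\mu_I,\mu_0,\mu_\Pi$.
2. If $k=d\ge N^{1+\delta}$, then
$$R(\mu_I)\asymp\frac{\ell_N}{\sqrt N},\qquad R(\mu_0)\asymp\frac{\ell_N^2}{\sqrt N},$$
$$c\Big(1\wedge\frac{\sqrt d}N\Big)\le R(\mu_\Pi)\le C\Big(1\wedge\frac{\ell_N^2\sqrt d}N\Big).$$
3. If $N^{1/2+\delta}\le k\le d^{1/2-\delta}$, then $R(\mu_I)$ and $R(\mu_0)$ have the same orders as in part 2, and
$$R(\mu_\Pi)\asymp R(\mathcal M)\asymp1\wedge\frac{k\log d}N.$$
4. Uniformly over $k=d\ge N^2$,
$$R(\mathcal M)\asymp1,\qquad R^-(\mathcal M)=(1+o(1))\frac{\ell_N}{\sqrt{2N}}.$$

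## 4. Concluding remarks

An individual drift entry can be estimated at a nearly parametric rate in any dimension, provided that the paths are suitably started. The initial law determines the power of the logarithm, and it also determines whether uniformly consistent estimation is possible.

Some cases remain open. We have not found the exact rate for $N/\log N\ll d\le N^{1+o(1)}$, or for $k\le N^{1/2+o(1)}$ in large dimension. For dense drifts with $N\ll d\ll N^2$, our bounds on $R(\mu_\Pi)$ differ by up to $\ell_N^2$, and the order of $R(\mathcal M)$ is undetermined.

## Appendix A. Proofs of preliminary results

### A.1. Moments and the kernel

Call $y$ a *residual of coordinate $j$ with vector $a$* if
$$y(t)=w^{(j)}(t)+\int_0^ta^\top x(u)\,du,\qquad |a|\le2L.$$
For example, $x^{(j)}-\xi^{(j)}$ is a residual with vector $a_j$.

**Lemma A.1.** Let $y$ be a residual, $v$ a unit vector and $f$ a deterministic function. For $r\ge2$,
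$$\|v^\top x(t)\|_{(r)}\le C\sqrt r,\qquad \Big\|\int_0^1f\,dy\Big\|_{(r)}\le C\sqrt r\,\|f\|_{L^2}.$$
If $g$ is progressively measurable and $\|g(t)\|_{(r)}\le\sqrt r f(t)$ for all $r\ge2$, then $\|\int_0^1g\,dy\|_{(r)}\le Cr\|f\|_{L^2}$.

*Proof.* The vector $x(t)-e^{tA}\xi$ is centred Gaussian with covariance at most $e^{2L}I$. This gives the first bound, and the second follows from it.

Minkowski's inequality gives $\big\|\|g\|_{L^2}\big\|_{(r)}\le\sqrt r\|f\|_{L^2}$ and $\big\|\|a^\top x\|_{L^2}\big\|_{(r)}\le C\sqrt r$. Bound $\int g\,a^\top x\,dt$ by Cauchy–Schwarz. Bound $\int g\,dw^{(j)}$ by the Burkholder–Davis–Gundy inequality, whose constant for continuous martingales is $O(\sqrt r)$ (Barlow and Yor, 1982). ∎

We use Bernstein's inequality in the following form (Vershynin, 2018). If i.i.d. variables satisfy $\|X_i\|_{(r)}\le br$ for all $r\ge2$, then
$$\mathbb P\big(|\bar X-\mathbb EX_1|>Cb\sqrt{z/N}\big)\le2e^{-z},\qquad1\le z\le N.\tag{1}$$

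**Lemma A.2.** Let $\bar p(t)=\int_0^tp$. Then
$$\|p\|_{L^2}^2=p(0)=m^2,\qquad \int_0^1tp(t)^2dt=\frac m2,\qquad \sup_{[0,1]}|\bar p|\le2.$$
Every derivative of $p$ at zero is at most $m^2(8m)^m$ in absolute value. For smooth $f$,
$$\Big|\int_0^1pf-f(0)\Big|\le\frac m{m!}\sup_{[0,1]}|\partial^mf|.\tag{2}$$

*Proof.* The functions $\sqrt{2n+1}P_n(1-2t)$ are orthonormal and $P_n(1)=1$. Hence $\int pf=f(0)$ for polynomials of degree below $m$. This gives the first identity and, by Taylor's formula, (2). The next two assertions follow from $|P_n|\le1$ on $[-1,1]$ and the classical identities
$$tp(t)=\tfrac m2(P_{m-1}-P_m)(1-2t),\qquad \bar p(t)=1-\tfrac12(P_m+P_{m-1})(1-2t).$$
Finally, for $i\le n<m$, the $i$-th derivative of $P_n(1-2t)$ at zero has absolute value $i!\binom ni\binom{n+i}i\le(8m)^m$. ∎

**Lemma A.3.** Put
$$g_j(t)=\int_0^tp(t-u)\,dx^{(j)}(u),\qquad g_j^\circ(t)=\int_0^tp(t-u)\,dw^{(j)}(u).$$
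Uniformly in $m$,
$$\|g_j(t)-g_j^\circ(t)\|_{(2)}\le C,\qquad \Big\|V^{(j,j')}-\int_0^1g^\circ_{j'}\,dw^{(j)}\Big\|_{(2)}\le C.$$

*Proof.* Let $b_j=a_j^\top x$, so that $db_j=a_j^\top Ax\,dt+a_j^\top dw$. Integration by parts gives
$$g_j(t)-g_j^\circ(t)=\bar p(t)b_j(0)+\int_0^t\bar p(t-u)\,db_j(u).$$
The first bound follows because $|\bar p|\le2$.

The primitive $Y(t)=\int_0^tg_{j'}=\int_0^t\bar p(t-u)\,dx^{(j')}(u)$ has bounded fourth moment. Therefore
$$\int_0^1g_{j'}b_j\,dt=Y(1)b_j(1)-\int_0^1Y\,db_j$$
has bounded second moment. So does $\int(g_{j'}-g_{j'}^\circ)\,dw^{(j)}$. These two terms sum to the difference in the second bound. ∎

### A.2. Hiding a small system

A *small system* is an OU process $(y,z)\in\mathbb R^2\times\mathbb R^n$ with identity noise covariance and drift
$$G=\begin{pmatrix}G_{yy}&G_{yz}\\G_{zy}&G_{zz}\end{pmatrix},\qquad\|G\|_{\rm op}\le L.$$
Its initial law is $\mathcal N(0,\sigma_y^2I_2\oplus\sigma_z^2I_n)$ with $\sigma_y,\sigma_z\in\{0,1\}$. Let $\nu_G$ be the law of the visible path $y$. Define the coupling $\eta_G$ by $\eta_G^2=\|G_{yz}\|_{\rm F}^2+\|G_{zy}\|_{\rm F}^2$.

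Call $\{3,\dots,\lceil d/2\rceil\}$ and $\{\lceil d/2\rceil+1,\dots,d\}$ the first and second *banks*. For $d\ge8$, each has at least $d/4$ coordinates.

**Lemma A.4.** Suppose that $k'\ge4n$ and $\eta_G^2\le\beta\rho/(nN)$, where $\beta\le c$. Let coordinates $1,2$ and the coordinates of one bank have independent centred Gaussian initial values, with variances $\sigma_y^2$ and $\sigma_z^2$ respectively. There is a prior on drifts for these coordinates with the following properties.

- Every drift has upper left block $G_{yy}$, operator norm at most $L$, and at most $k$ non-zero entries per row and column.
- The mixture law of $N$ paths is within total variation distance $C\sqrt\beta$ of $(\nu_G\otimes\mathbf H)^{\otimes N}$.

Here $\mathbf H$ is the law of the bank under a fixed block diagonal drift made of copies of $G_{zz}$ and zeros.

*Proof.* *(Step i) The prior.* Set $q=\lfloor k'/(4n)\rfloor$ and $g=\lfloor d/(4nq)\rfloor$. Then $q\ge k'/(8n)$ and $g/q\ge d/k'^2$, so
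$$\rho\le8nq\log(1+g/q).\tag{3}$$
Within the bank, form $q$ groups of $g$ blocks, each block having $n$ coordinates. Unused coordinates get zero drift.

Choose one block uniformly from each group, independently. Let $u\in\mathbb R^{qg}$ equal $q^{-1/2}$ on the chosen blocks and zero elsewhere, and put
$$A_u=\begin{pmatrix}G_{yy}&u^\top\otimes G_{yz}\\u\otimes G_{zy}&I_{qg}\otimes G_{zz}\end{pmatrix}.$$
Each row and column has at most $2+qn\le k$ non-zero entries.

An orthogonal transformation of the block index turns $A_u$ into $G\oplus G_{zz}\oplus\dots\oplus G_{zz}$. It preserves the laws of the noise and the initial value. Hence $\|A_u\|_{\rm op}\le L$, and $y$ together with $z_u=\sum_bu^{(b)}z_b$ follows the small system, where $z_b$ is the path of block $b$. The orthogonal combinations of blocks are independent of this pair and of each other. Each has the centred Gaussian law $H$ of an uncoupled block with drift $G_{zz}$.

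*(Step ii) One path.* Let $\mathbb E^\circ$ refer to the small system with its off-diagonal blocks deleted. By Girsanov's theorem, the density of the coupled system is $\Lambda=\exp(M-\langle M\rangle/2)$, where $M$ is the terminal value of a continuous martingale and
$$\langle M\rangle=\int_0^1(|G_{yz}z|^2+|G_{zy}y|^2)\,dt.$$
This is a non-negative quadratic form in a centred Gaussian process, with mean at most $C\eta_G^2$. Diagonalizing it gives $\mathbb E^\circ e^{t\langle M\rangle}\le(1-Ct\eta_G^2)^{-1/2}$ for $0\le Ct\eta_G^2<1$.

Write $\Lambda^r=e^{rM-r^2\langle M\rangle}e^{(r^2-r/2)\langle M\rangle}$. The square of the first factor has mean at most one. Since $\eta_G^2\le\beta$ is small, Cauchy–Schwarz gives
$$\mathbb E^\circ\Lambda^r\le\big(\mathbb E^\circ e^{(2r^2-r)\langle M\rangle}\big)^{1/2}\le1+C\eta_G^2,\qquad r\in\{4,-2\}.$$
The density of $(y,z)$ with respect to $\nu_G\otimes H$ is $f=\Lambda/\mathbb E^\circ[\Lambda\mid y]$, and $\int f(y,z)H(dz)=1$. By the Cauchy–Schwarz and Jensen inequalities,
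$$\int f^2\,d(\nu_G\otimes H)=\mathbb E^\circ\frac{\Lambda^2}{\mathbb E^\circ[\Lambda\mid y]}\le(\mathbb E^\circ\Lambda^4\,\mathbb E^\circ\Lambda^{-2})^{1/2}\le1+C\eta_G^2.$$

*(Step iii) The mixture.* With respect to $\nu_G\otimes\mathbf H$, one path with drift $A_u$ has density $f(y,z_u)$. Under this reference law, $z_u$ and $z_{u'}$ are jointly Gaussian samples of $H$ with correlation $\varrho=u^\top u'\in[0,1]$, independent of $y$.

For fixed $y$, expand $f(y,\cdot)-1=\sum_{i\ge1}f_i$ in Wiener chaos. Mehler's formula (Janson, 1997) gives
$$\mathbb E[f(y,z_u)f(y,z_{u'})\mid y]=1+\sum_{i\ge1}\varrho^i\|f_i\|_{L^2(H)}^2.$$
By Step ii, its expectation is at most $1+C\eta_G^2\varrho$.

For independent $u,u'$, the variable $q\varrho$ is binomial with parameters $q$ and $1/g$. The $\chi^2$-divergence of the $N$-path mixture from the reference law therefore satisfies
$$1+\chi^2\le\mathbb Ee^{CN\eta_G^2\varrho}\le\exp\{(q/g)(e^\lambda-1)\},\qquad\lambda=CN\eta_G^2/q.$$
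By (3), $\lambda\le C\beta\log(1+g/q)$. If $C\beta\le1$, concavity gives $e^\lambda-1\le C\beta g/q$. Thus $\chi^2\le C\beta$, which implies the total variation bound. ∎

The lemma has a two-point consequence. Take two small systems $G,G'$ that satisfy its conditions for different banks. Couple one bank to coordinates $1,2$, and let the other run uncoupled with its own law $\mathbf H$. Then reverse the roles. The two reference laws agree on both banks, so the two mixtures are at total variation distance at most
$$C\sqrt\beta+\mathrm{TV}(\nu_G^{\otimes N},\nu_{G'}^{\otimes N}).$$
If the last term is at most $1/4$ and $\beta$ is small, Le Cam's two-point inequality gives
$$R(\mu)\ge c\,|G^{(1,2)}-G'^{(1,2)}|.\tag{4}$$

### A.3. Exchanging initial randomness for drift

**Lemma A.5.** For $J\in\mathbb R^{n\times n}$, $v\in\mathbb R^n$ and $\eta>0$, define
$$B=\begin{pmatrix}0&\eta e_1^\top\\0&J\end{pmatrix},\qquad\tilde v=\binom0v,\qquad X=\tilde v\tilde v^\top,\qquad Q=I+BX+XB^\top.$$
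Suppose that $Q$ is positive definite. Let $Q=SS^\top$ be its lower triangular Cholesky factorization, and put $B'=S^{-1}BS$. The following two OU processes, both with identity noise covariance, have first coordinates with the same law:

- drift $B$ and initial law $\mathcal N(0,X)$;
- drift $B'$ and initial value zero.

Moreover, $B'^{(1,1)}=(\eta v^{(1)})^2$. The first row of $B'$ is $e_1^\top BS$, and its first column is $\eta v^{(1)}S^{-1}B\tilde v$.

*Proof.* Since $Xe_1=0$, we have $Q^{(1,1)}=1$ and hence $e_1^\top S=e_1^\top$. Multiplying the second process by $S$ therefore preserves its first coordinate. The resulting process has drift $B$, noise covariance $Q$ and zero initial value. Its variance at time $u$ is
$$\int_0^ue^{rB}Qe^{rB^\top}dr=\int_0^ue^{rB}e^{rB^\top}dr+e^{uB}Xe^{uB^\top}-X.$$
At times $t\ge u$, its covariance function thus differs from that of the first process by $e^{(t-u)B}X$, whose first column vanishes. Both processes are centred Gaussian, so their first coordinates agree in law.

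The remaining formulas follow from $Be_1=0$ and $Se_1=Qe_1=e_1+\eta v^{(1)}\tilde v$. ∎

## Appendix B. Proofs of main results

### B.1. Proofs of the upper bounds

Here $m=m_N$, so that $C^m/m!\le C'N^{-1/2}$ for every fixed $C$. We also use $\kappa I\preceq C_\infty\preceq CI$, where $\kappa=e^{-2L}/2$.

*Proof of Proposition 3.1.* We have $\mathbb EU=\int_0^1p(t)Ae^{tA}\Sigma\,dt$. Applying (2) to its bilinear forms gives
$$\|\mathbb EU-A\Sigma\|_{\rm op}\le CN^{-1/2}.\tag{5}$$

Let $y,y'$ be residuals of coordinates $j,j'$ with vectors $a,a'$. For either kernel $f(t,u)=p(t-u)$ or $f=h$, the Itô isometry gives
$$\mathbb E\int_0^1\!\!\int_0^tf(t,u)\,dy'(u)\,dy(t)=\int_0^1\!\!\int_0^tf(t,u)F(t-u,u)\,du\,dt,$$
where
$$F(\tau,u)=a^\top e^{\tau A}(e_{j'}+\Gamma(u)a').$$
Since $\Gamma(u)=e^{uA}\Sigma e^{uA^\top}+\int_0^ue^{rA}e^{rA^\top}dr$, every partial derivative of $F$ of order $i$ is bounded by $C^{i+1}$ on $[0,1]^2$.

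For $f=h$, apply (2) in each variable after rescaling, and use $\int|p|\le m$. This yields
$$\mathbb E\int_0^1\!\!\int_0^th\,dy'\,dy=a^{(j')}+a^\top\Sigma a'+O(N^{-1/2}).\tag{6}$$
For $f=p(t-u)$, apply (2) to the function $\tau\mapsto\int_0^{1-\tau}F(\tau,u)\,du$. The mean is then $a^{(j')}+a^\top C_\infty a'+O(N^{-1/2})$.

Taking $a=a_j$ and $a'=a_{j'}$ shows that all three biases are $O(N^{-1/2})$. We have $\iint p(t-u)^2\le m^2$ and $\iint h^2=4m^4$. By Lemma A.1, the entries of $U$ and $V$ have $L^r$ norm at most $Crm$, and those of $W$ at most $Crm^2$. This proves the mean square bounds and, by (1), the deviation bounds.

The matrix $AC_\infty A^\top$ is symmetric, so $\mathbb EE_N=O(N^{-1/2})$. By Lemma A.3, $V^{(1,2)}-V^{(2,1)}$ differs by a term bounded in $L^2$ from
$$\int_0^1g_2^\circ\,dw^{(1)}-\int_0^1g_1^\circ\,dw^{(2)}.$$
This variable is centred, with variance $2\int_0^1(1-t)p(t)^2dt=2m^2-m$ and $L^3$ norm at most $Cm$. The sharp mean square bound follows, and Lyapunov's theorem gives the normal limit. ∎

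*Proof of Proposition 3.2.* Put $n=\lfloor N/2\rfloor$.

*Part 1.* Let $C_i=\int_0^1x_ix_i^\top dt$ and $\gamma=c/d$. Starting from $\theta_0=0$, define
$$\theta_i=\theta_{i-1}+\gamma\Big(\int_0^1x_i\,dx_i^{(1)}-C_i\theta_{i-1}\Big).$$
The errors $\Delta_i=\theta_i-a_1$ satisfy
$$\Delta_i=(I-\gamma C_\infty)\Delta_{i-1}+\gamma\zeta_i,\qquad\zeta_i=(C_\infty-C_i)\Delta_{i-1}+\int_0^1x_i\,dw_i^{(1)}.$$
The $\zeta_i$ are martingale differences. For unit $v$, Lemma A.1 bounds the conditional second moment of $v^\top\zeta_i$ by $C(1+|\Delta_{i-1}|^2)$. If $c$ is small, then
$$\mathbb E|\Delta_i|^2\le(1-\gamma\kappa/2)\,\mathbb E|\Delta_{i-1}|^2+\gamma\kappa/2.$$
Thus $\mathbb E|\Delta_i|^2\le1\vee L^2$ and $\mathbb E(v^\top\zeta_i)^2\le C$. Solving the recursion now gives $\mathbb E(v^\top\Delta_i)^2\le L^2e^{-2\gamma\kappa i}+C\gamma$. Summing the recursion gives
$$\sum_{i=n}^{N-1}\Delta_i=C_\infty^{-1}\Big(\frac{\Delta_n-\Delta_N}\gamma+\sum_{i=n+1}^N\zeta_i\Big).$$
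The second coordinate of the average of $\theta_n,\dots,\theta_{N-1}$ therefore has root mean squared error at most
$$C\frac{e^{-\gamma\kappa n}+\sqrt\gamma}{\gamma N}+\frac C{\sqrt N}.$$
For $d\le N$, this implies the stated bound.

*Part 2.* Let $\bar U'$ and $\bar U''$ be the averages over the two halves of the sample. By Lemma A.1, each of their rows has covariance at most $(Cm^2/N)I$. By independence, (5) and $\Pi^2=\Pi$, the variable $(\bar U'\bar U''^\top)^{(1,2)}$ has mean $(A\Pi A^\top)^{(1,2)}+O(N^{-1/2})$. Its variance is at most $C(m^2/N+m^4d/N^2)$. Subtracting it from $\bar W^{(1,2)}$ proves the bound.

*Part 3.* We may assume $k\log(dN)\le cN$, since otherwise the zero estimator suffices. Let $\hat C=n^{-1}\sum_{i\le n}C_i$ and $\lambda=C\sqrt{\log(dN)/N}$. For $j=1,2$, compute the Lasso row
$$\tilde a_j\in\arg\min_a\Big\{\frac12a^\top\hat Ca-\frac1n\sum_{i\le n}\int_0^1a^\top x_i\,dx_i^{(j)}+\lambda|a|_1\Big\}.$$
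Apply (1) with union bounds over coordinates and over $1/4$-nets of the unit spheres on supports of size $2k\wedge d$. With probability at least $1-CN^{-2}$, both of the following hold:

- Every entry of $n^{-1}\sum_{i\le n}\int x_i\,dw_i^{(j)}$, for $j=1,2$, is at most $\lambda/2$ in absolute value.
- $|v^\top(\hat C-C_\infty)v|\le\kappa/1000$ for all $2k$-sparse unit vectors $v$.

By Lemma 12 of Loh and Wainwright (2012), a quadratic form bounded in absolute value by $\epsilon$ on the $2k$-sparse unit vectors is bounded by $27\epsilon(|v|^2+|v|_1^2/k)$ everywhere. Hence $v^\top\hat Cv\ge\kappa|v|^2/2$ whenever $|v|_1\le4\sqrt k|v|$.

Let $v=\tilde a_j-a_j$ and let $\mathcal S$ be the support of $a_j$. Optimality gives
$$v^\top\hat Cv\le3\lambda|v_{\mathcal S}|_1-\lambda|v_{\mathcal S^c}|_1.$$
Thus $|v|_1\le4\sqrt k|v|$, and then $|v|\le6\lambda\sqrt k/\kappa$. The projection $\hat a_j$ of $\tilde a_j$ onto the ball of radius $L$ consequently satisfies
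$$\mathbb E|\hat a_j-a_j|^4\le C(k\log(dN)/N)^2.$$

On the remaining paths, compute $\bar W^{(1,2)}$ with $dx^{(j)}$ replaced by $dx^{(j)}-\hat a_j^\top x\,dt$, and add $\hat a_1^{(2)}$. Given the first half of the sample, these integrators are residuals with vectors $a_j-\hat a_j$. By (6), the conditional bias is
$$(a_1-\hat a_1)^\top\Sigma(a_2-\hat a_2)+O(N^{-1/2}).$$
The conditional variance is at most $Cm^4/N$ by Lemma A.1. Cauchy–Schwarz completes the proof. ∎

### B.2. Proofs of the lower bounds

*Proof of Proposition 3.3.* The laws of the data under the drifts $0$ and $\theta e_1e_2^\top$ have Kullback–Leibler divergence at most $CN\theta^2$. Taking $\theta=c/\sqrt N$ gives $R(\mu)\ge c/\sqrt N$.

From now on $m\ge1$ is a free integer. Put $\varphi=p/m^2$, so that $\varphi(0)=1$ and $\|\varphi\|_{L^2}=1/m$. Let $J\in\mathbb R^{m\times m}$ have $L/2$ on its first superdiagonal and zeros elsewhere. For a polynomial $f$ of degree below $m$, define $v[f]\in\mathbb R^m$ by $v[f]^{(i+1)}=(2/L)^i\partial^if(0)$. Then, using Lemma A.2,
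$$e_1^\top e^{tJ}v[f]=f(t),\qquad|v[\varphi]|\vee|v[\varphi']|\le D_m:=(Cm)^m.\tag{7}$$

*(Step i) Standard normal initial values, and the exact constant.* Fix $\alpha\ge1$ and a small $\beta>0$. Put $\theta_*=\alpha m/\sqrt N$ and $\eta^2=\beta\rho/(8mN)$. Suppose that
$$8m\le k',\qquad\theta_*D_m\le\eta^2.\tag{8}$$
For $|\theta|\le\theta_*$, consider the following small system with $z_1,z_2\in\mathbb R^m$ and independent standard noises:
$$\begin{aligned}
dy^{(1)}&=(\eta e_1^\top z_1+\theta y^{(2)})\,dt+dw^{(1)},&\quad dz_1&=\big(Jz_1+\tfrac\theta\eta v[\varphi']y^{(2)}\big)dt+d\tilde w_1,\\
dy^{(2)}&=(\eta e_1^\top z_2-\theta y^{(1)})\,dt+dw^{(2)},&dz_2&=\big(Jz_2-\tfrac\theta\eta v[\varphi']y^{(1)}\big)dt+d\tilde w_2.
\end{aligned}$$
All initial variances equal $\sigma^2\in\{0,1\}$. By (8), the squared coupling is at most $4\eta^2$. The operator norm is at most $L$ if $\beta$ is small. Lemma A.4 therefore applies with $n=2m$, and its law $\mathbf H$ does not depend on $\theta$. The other bank gets zero drift.

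Let $z_j^\circ$ solve $dz_j^\circ=Jz_j^\circ dt+d\tilde w_j$ with $z_j^\circ(0)=z_j(0)$. Variation of constants and (7) give
$$dy^{(1)}=(\eta e_1^\top z_1^\circ+\theta\psi_2)\,dt+dw^{(1)},\qquad dy^{(2)}=(\eta e_1^\top z_2^\circ-\theta\psi_1)\,dt+dw^{(2)},$$
where
$$\psi_j(t)=y^{(j)}(t)+\int_0^t\varphi'(t-u)y^{(j)}(u)\,du=\varphi(t)y^{(j)}(0)+\int_0^t\varphi(t-u)\,dy^{(j)}(u).$$
The law of $z^\circ$ is free of $\theta$. By Girsanov's theorem and Lemma A.3, the Fisher information in $(y,z^\circ)$ is
$$\mathbb E_\theta\int_0^1(\psi_1^2+\psi_2^2)\,dt\le\frac2{m^2}(1+\sigma+C/m)^2.$$

Give $\theta$ the prior density $\theta_*^{-1}\cos^2(\pi\theta/(2\theta_*))$. If each observation has Fisher information at most $\mathcal I$, the van Trees inequality bounds the quadratic Bayes risk below by $(N\mathcal I+\pi^2/\theta_*^2)^{-1}$ (Gill and Levit, 1995). This bound applies under the reference laws of Lemma A.4, because there the data consist of the paths $y$ and independent randomization.

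We may restrict estimators to $[-\theta_*,\theta_*]$, so that the loss is at most $4\theta_*^2$. Passing from the reference laws to the mixtures then changes the Bayes risk by at most $C\theta_*^2\sqrt\beta$. Hence the minimax mean squared error for $\theta$ is at least
$$\frac{m^2}N\left\{\frac1{2(1+\sigma+C/m)^2+\pi^2/\alpha^2}-C\alpha^2\sqrt\beta\right\}.\tag{9}$$

For $\mu_I$, take $\sigma=\alpha=1$ and $\beta$ small. The hypotheses of part 1 imply (8) when $C_0$ is large. Since $A^{(1,2)}=\theta$, we obtain $R(\mu_I)\ge cm/\sqrt N$.

For part 3, take $\sigma=0$. Here $k'\ge N$ and $\rho\ge N\log2$. For fixed $\alpha$ and $\beta$, condition (8) therefore holds with $m=(1/2-o(1))\ell_N$. The target is $A^{(1,2)}-A^{(2,1)}=2\theta$. In (9), let first $N\to\infty$, then $\beta\to0$, and then $\alpha\to\infty$. This gives
$$\liminf_{N\to\infty}\ \inf_{d\ge N^2}\frac{N R^-(\mu_0)^2}{\ell_N^2}\ge\frac12.$$

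*(Step ii) Zero initial values.* Put
$$\varepsilon=\frac{m^2}{4\sqrt N},\qquad\eta^2=\frac{c\rho}{mN},\qquad v=\frac{\sqrt\varepsilon}\eta\,v[\varphi],$$
with $c$ small, and apply Lemma A.5. We have $|v|^2\le Cm^3D_m^2\sqrt N/\rho$. Under the hypotheses of part 1, a large $C_0$ makes $|v|$ as small as we wish.

We may therefore assume that $\|B\|_{\rm op}\le3L/4$ and $\|Q-I\|_{\rm op}\le1/4$. Then $\|S\|_{\rm op}\|S^{-1}\|_{\rm op}\le4/3$, so $\|B'\|_{\rm op}\le L$. The first rows and columns of $B$ and $B'$ have norms at most $C\eta$. Their $(1,1)$ entries are $0$ and $\varepsilon$.

Start both systems at zero. Under $B$, the first coordinate is
$$y(t)=\eta\int_0^te_1^\top z(u)\,du+w^{(1)}(t),$$
with $z$ independent of $w^{(1)}$. By Lemma A.5 and (7), the first coordinate under $B'$ has the law of $y(t)+Z\sqrt\varepsilon\int_0^t\varphi$, where $Z$ is an independent standard normal variable.

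After revealing $z$, the problem is to distinguish $w^{(1)}$ from $w^{(1)}+Z\sqrt\varepsilon\int\varphi$. The integral of $m\varphi$ against this path is sufficient. Its two laws are $\mathcal N(0,1)$ and $\mathcal N(0,1+\varepsilon/m^2)$. The divergence for $N$ paths is thus at most $N\varepsilon^2/(4m^4)=1/64$, and the total variation distance is below $1/4$.

Add to each system an independent Wiener coordinate started at zero. Rotate the plane spanned by this coordinate and the first one through $\pi/4$. We obtain two small systems with $n=m$ and couplings at most $C\eta$, whose $(1,2)$ entries differ by $\varepsilon/2$. Now (4) gives $R(\mu_0)\ge cm^2/\sqrt N$.

*(Step iii) Partly random initial values.* Apply Lemma A.5 with $n=1$, $J=0$, $v=1$ and $\eta^2=c\rho/N$. Then
$$Q=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix},\qquad B^{(1,1)}=0,\qquad B'^{(1,1)}=\eta^2,$$
and both drifts have norm at most $C\eta\le L$. Start the visible coordinate at zero. Give the hidden coordinate a standard normal initial value under $B$ and a zero initial value under $B'$. The visible laws are then identical.

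Add a coordinate and rotate as in Step ii. Under $\mu_\Pi$, the second bank has the initial law needed for $B$, and the first bank has the one needed for $B'$. Hence (4) gives $R(\mu_\Pi)\ge c\eta^2$, which proves part 2. ∎

*Proof of Theorem 3.4.* The upper bounds follow from Propositions 3.1 and 3.2 and the trivial bound $R\le L$. In part 3 we have $d\ge N$, so $\log(dN)\asymp\log d$. In that range, $\ell_N^2/\sqrt N$ is also negligible compared with $1\wedge(k\log d/N)$.

For the lower bounds, $\rho\asymp N\wedge\sqrt d$ when $k=d$, and $\rho\asymp N\wedge(k\log d)$ in part 3. If $k=d$ and $N,d/N\to\infty$, then $\rho/\sqrt N\to\infty$, so Proposition 3.3 applies with $m\to\infty$. In parts 2 and 3, both $k'$ and $\rho/\sqrt N$ exceed a fixed positive power of $N$, so it applies with $m=\lfloor c\ell_N\rfloor$. The remaining claims follow from Proposition 3.3 together with $R(\mathcal M)\ge R(\mu)$ and $R^-(\mathcal M)\ge R^-(\mu_0)$. ∎
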